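# Interaction Raises the Memory Lifetime of Bounded Synapses to N/log N, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

A network whose synapses have finitely many states must overwrite old memories in order to store new ones. The classical limits on this process assume that synapses evolve independently, and they confine the memory lifetime of $N$ synapses to order $\sqrt N$. Consolidation, replay and heterosynaptic plasticity all violate that assumption, which leaves open how long bounded synapses can remember under an unrestricted plasticity rule. We settle this question on the standard signal-to-noise benchmark. For every finite synapse type, the optimal lifetime at threshold $\theta$ is $(2\kappa+o(1))N/(\theta^2\ln N)$, where $\kappa$ is given by a formula involving a single synapse. For binary synapses, $2\kappa\approx0.424$. Interaction within groups of order $\log N$ synapses is necessary and sufficient to reach this lifetime. The same argument gives the exact leading constant in the memory needed to estimate many sums from a stream.

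## 1 Introduction

Learning from a continuing stream with low-precision weights is a basic task for brains and for neural hardware. Its limits are usually studied on the following benchmark. A population of $N$ synapses receives one random pattern after another. A past pattern counts as remembered while its overlap with the current weights stands out from the overlap of an unseen pattern, and the age at which this stops is the memory lifetime. If each synapse has a fixed number $M$ of states, the lifetime is at most of order $\sqrt N$ (Amit and Fusi, 1994; Lahiri and Ganguli, 2013). Longer lifetimes have been obtained by letting $M$ grow with $N$ (Fusi and Abbott, 2007). In particular, Benna and Fusi (2016) reach order $N/\log N$ with order $\log N$ dynamical variables inside every synapse.

The $\sqrt N$ limit, however, concerns synapses that see only their own state and their own input. Many proposed remedies for forgetting are of a different kind. Memories may be transferred from a fast system to a slow one (McClelland et al., 1995; Roxin and Fusi, 2013), replayed from a buffer, or written by a rule that looks at many synapses at once. For unrestricted rules, the only general upper bound we know of is $O(N)$, which holds even for weights of infinite precision. This leaves two questions. Does finite precision cost more than a constant factor once synapses may interact? If so, what is the best possible lifetime?

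We answer both by showing that the optimum over all plasticity rules is
$$
(2\kappa+o(1))\,\frac{N}{\theta^2\ln N},
$$
where $\theta$ is the required signal-to-noise ratio and $\kappa$ depends only on the synapse type. The logarithm arises because a signal that survives to age $t$ must be carried through every shorter time scale, and each scale occupies its own share of the network's entropy. The constant expresses a competition between two uses of a synapse. The slowly varying part of its state displays old memories, while the rapidly varying part accumulates new ones.

Among earlier works, the closest in aim is that of Lahiri and Ganguli (2013), who bound the area under the memory curve for all independent $M$-state synapses. Theorem 7 below adapts their bound to groups. Roxin and Fusi (2013) analyze one family of interacting models, in which populations of binary synapses copy from one another. The closest in method is the work of Braverman, Garg and Woodruff (2020) on the coin problem, extended to several passes by Braverman et al. (2024). They show that computing the majority of $n$ fair coins with large constant advantage takes $\Omega(\log n)$ bits, and they prove a corresponding bound for many interleaved copies. We use their information measure, their observation that it sums to at most the memory size, and their idea of tracking the conditional expectation of the sum. To these we add an orthogonality inequality that is linear in the explained variance and loses no constant factor. Linearity is needed here because the explained fraction of the variance tends to zero. Our construction uses Skorokhod's (1965) embedding by random intervals and the method of types.

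## 2 Problem Formulation

This section defines the plasticity rules, the memory curve and the constant $\kappa$. Entropy $H$ and mutual information $I$ are measured in nats, $\|\cdot\|$ is the Euclidean norm, and
$$\lambda_h=1+\tfrac12+\dots+\tfrac1h\ \ge\ \ln h .$$

### 2.1 Plasticity rules

A *synapse type* is a nonconstant map $\omega:[M]\to\mathbb R$ that assigns a weight to each of $M$ states. Several states may share a weight, so hidden variables are allowed. The type is *balanced binary* if half of the states have weight $1$ and half have weight $-1$.

At time $r$ the network has a configuration $S_r\in[M]^N$ and a weight vector $w_r=(\omega(S_{r,1}),\dots,\omega(S_{r,N}))$. The patterns $\xi_r$ are independent and uniform on $\{\pm1\}^N$. Let $\mathcal F_r$ denote the history of configurations and patterns up to time $r$. The pattern $\xi_r$ is independent of $\mathcal F_{r-1}$.

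**Definition 1 (Plasticity rule).** A rule consists of an arbitrary transition kernel that draws $S_r$ given $(S_{r-1},\xi_r)$, together with a stationary law of the resulting chain. The chain is run in stationarity for $r\in\mathbb Z$. The rule is *$k$-local* if the synapses are partitioned into groups of size at most $k$, and each group is updated using only its own configuration and its own coordinates of the pattern.

Independent synapses form a 1-local rule. An auxiliary store of $O(N)$ bits, such as a replay buffer, is covered by enlarging $M$.

### 2.2 Memory lifetime

The overlap of $w_r$ with an unseen pattern has mean zero and variance $E\|w_0\|^2$, which we assume is positive.

**Definition 2 (Memory curve and lifetime).** The signal-to-noise ratio at age $t\ge1$ is
$$
\mathrm{SNR}(t)=\frac{E\langle \xi_1,w_t\rangle}{\sqrt{E\|w_0\|^2}} .
$$
The lifetime at threshold $\theta>0$ is the largest $T$ such that $\mathrm{SNR}(t)\ge\theta$ for all $t\le T$. The largest lifetime over all rules is denoted by $T^*(N)$.

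### 2.3 Scatter and entropy

**Definition 3 (The constant of a synapse type).** Let $\sigma$ be a random state in $[M]$, and let $U$ be a jointly distributed label with finitely many values. Put
$$
\nu=\operatorname{Var}\big(E[\omega(\sigma)\mid U]\big),\qquad \rho=E[\omega(\sigma)^2],\qquad \eta=H(\sigma\mid U),
$$
and define
$$
\kappa=\sup\ \frac{\nu}{\rho}\,\eta, \tag{1}
$$
where the supremum is over all such pairs $(U,\sigma)$ with $\rho>0$.

The ratio $\nu/\rho$ is the share of the weight's second moment that separates the labels. The entropy $\eta$ is the storage that remains once the label is known. We have $\kappa\le\ln M$. We also have $\kappa>0$, as seen by taking $U$ to be a noisy copy of a state chosen from two states of different weight.

### 2.4 Goal

We seek the asymptotics of $T^*(N)$, including the leading constant, and the amount of interaction required to attain it.

## 3 Lifetime Analysis

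### 3.1 Theoretical results

**Theorem 4 (Optimal lifetime).** For every fixed synapse type and every fixed $\theta>0$, as $N\to\infty$,
$$
T^*(N)=(2\kappa+o(1))\,\frac{N}{\theta^2\ln N}.
$$
The same expression bounds, for every rule, the total number of ages $t$ with $|\mathrm{SNR}(t)|\ge\theta$.

This follows from the next two theorems. The first is non-asymptotic and assumes nothing about the shape of the memory curve.

**Theorem 5 (Upper bounds).** For every synapse type, every rule and every integer $h\ge1$,
$$
\sum_{t\ge 2h}\mathrm{SNR}(t)^2\le\frac{2\kappa N}{\lambda_h}. \tag{2}
$$
Moreover,
$$
\sum_{t\ge1}\lambda_t\,\mathrm{SNR}(t)^2\le 2N\ln M,\qquad \sum_{t\ge1}\mathrm{SNR}(t)^2\le N. \tag{3}
$$
The bounds (3) remain valid when $w_r\in\mathbb R^N$ is any fixed function of the whole configuration $S_r$.

**Theorem 6 (Attainability).** Fix a synapse type and $\delta\in(0,1)$. There is a constant $C$ such that, whenever $T\ge C$ and $N\ge C\ln T$, some $\lceil C\ln T\rceil$-local rule satisfies
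$$
\mathrm{SNR}(t)\ge\sqrt{(1-\delta)\frac{2\kappa N}{T\ln T}}\qquad\text{for all }1\le t\le T .
$$

Groups of logarithmic size are also necessary.

**Theorem 7 (Range of interaction).** A $k$-local rule has lifetime at most $2M^k\sqrt N/\theta$. Hence, for fixed $M$ and $\theta$, a lifetime of $N^{1-o(1)}$ requires $k\ge(\frac12-o(1))\log_MN$.

The next result lets the precision grow with the network.

**Theorem 8 (Growing precision).** Fix $\theta>0$, and consider balanced binary synapses with any even number $M=M(N)$ of states. As $N\to\infty$,
$$
T^*(N)=\Theta\Big(N\min\Big\{1,\frac{\ln M}{\ln N}\Big\}\Big),
$$
with constants depending only on $\theta$. If $M\to\infty$ and $\ln M=o(\ln N)$, then $T^*(N)=(2+o(1))N\ln M/(\theta^2\ln N)$.

Finally, consider a one-pass algorithm that reads $\xi_1,\dots,\xi_n$ and estimates $X=\xi_1+\dots+\xi_n$. It has at most $2^B$ states at each time, and its transitions may be randomized and time-dependent. Given its final state $S_n$, the least mean squared error is $n(N-V)$, where $V=E\|E[X\mid S_n]\|^2/n$.

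**Theorem 9 (Streaming sums).** Every such algorithm has $V\le(2+o(1))B/\log_2n$, where the $o(1)$ term depends only on $n$. If $n\to\infty$ and $B/\log n\to\infty$, the largest attainable value is
$$V=(1+o(1))\min\{N,\ 2B/\log_2n\}.$$

**Remarks:** 1) By (3), each unit of squared signal-to-noise ratio at age $t$ costs at least $\frac12\ln t$ nats. For example, a power-law curve with $\mathrm{SNR}(t)^2\ge cN/(t\ln T)$ for $t\le T$, which is the shape obtained by Benna and Fusi (2016), forces $M\ge T^{c/4}$ under any rule. This uses $\sum_{t\le T}\lambda_t/t\ge\lambda_T^2/2$.

2) The order of magnitude in Theorem 6 comes from letting $\log T$ synapses share a counter. Two further devices give the exact constant. Counters are stopped at thresholds, so that rounding them loses asymptotically nothing. They are also stored in the arrangement of states within blocks of synapses, while the composition of each block displays the signal.

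3) Theorems 4–8 concern the standard overlap readout, which is linear in the tested pattern and does not know its age. They do not bound recognition by other means, such as hashing. The rule in Theorem 6 has large constants and is not offered as a biological model.

### 3.2 Numerical evaluation

Let $\varphi(\mu)$ be the entropy of a $\pm1$ variable with mean $\mu$. For balanced binary synapses, (1) reduces to
$$
\kappa=\max_{0\le\mu\le1}\ \mu^2\big(\ln(M/2)+\varphi(\mu)\big). \tag{4}
$$
To see this, put $m=E[\omega(\sigma)\mid U]$ and $\mu^2=E[m^2]$. Then $\rho=1$, $\nu\le\mu^2$ and $\eta\le\ln(M/2)+E\varphi(m)$. The function
$$\varphi(\sqrt x)=\ln2-\sum_{j\ge1}\frac{x^j}{2j(2j-1)}$$
is concave on $[0,1]$, so $E\varphi(m)\le\varphi(\mu)$. Equality holds throughout when $m=\pm\mu$ with equal probabilities and $\sigma$ is uniform given its weight and $U$.

Evaluating (4) gives the following rounded values.

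| States $M$ | Maximizing $\mu$ | $\kappa$ | Limit of $\theta^2T^*(N)\ln N/N$ |
|---|---|---|---|
| 2 | 0.755 | 0.212 | 0.424 |
| 4 | 0.94 | 0.732 | 1.46 |
| 8 | 0.993 | 1.390 | 2.78 |

For $M=2$, about 12% of the synapses in each block of the construction disagree with the block's sign, and their positions encode the counters.

For ternary weights $(1,0,-1)$, take two equally likely labels with conditional laws $(0.72,0.26,0.02)$ and $(0.02,0.26,0.72)$. This gives $\kappa\ge0.44$. Adding a zero state to a binary synapse therefore more than doubles the optimal lifetime.

## 4 Conclusion

We have determined the optimal memory lifetime of bounded synapses under unrestricted plasticity, including its leading constant. The $\sqrt N$ limit disappears once groups of order $\log N$ synapses cooperate. Finite precision still costs a factor of order $\log N$, and no consolidation or replay scheme with $O(N)$ bits can recover that factor on this benchmark. Sparse or correlated patterns, and rules that must tolerate noise in the synaptic states, are natural subjects for further work.

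## Appendix A. Proofs for Section 3

Theorems 6 and 8 rely on a construction and are proved in Appendix B.

### A.1 A lemma on time scales

In this subsection, $(S_r)$ is any finite-valued process in which $S_r$ is drawn given $(S_{r-1},\xi_r)$. The kernel may depend on $r$, and stationarity is not assumed. For $j\ge1$, define
$$
Y_{s,j}=E[\xi_s\mid S_{s-1},S_{s+j-1}].
$$
This is the best estimate of a pattern from the state just before it and the state $j$ steps later.

**Lemma 10.** (i) For finitely many real coefficients $c_s$, indexed by times $s\le r-j+1$,
$$
E\Big\|E\Big[\sum_sc_s\xi_s\,\Big|\,S_r\Big]\Big\|^2\le j\sum_sc_s^2\,E\|Y_{s,j}\|^2 .
$$
(ii) For $r=s+j-1$,
$$
E\|Y_{s,j}\|^2\le2\big(H(S_r\mid S_{s-1})-H(S_r\mid S_s)\big).
$$

*Proof.* (i) Given $S_{s+j-1}$, the state $S_r$ is independent of $\mathcal F_{s+j-1}$. Hence $Y_{s,j}=E[\xi_s\mid S_{s-1},S_{s+j-1},S_r]$, and so $E[\xi_s\mid S_r]=E[Y_{s,j}\mid S_r]$. By Jensen's inequality, the left side is at most $E\|\sum_sc_sY_{s,j}\|^2$.

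The vector $Y_{s,j}$ is $\mathcal F_{s+j-1}$-measurable, and the Markov property gives
$$E[Y_{s,j}\mid\mathcal F_{s-1}]=E[Y_{s,j}\mid S_{s-1}]=E[\xi_s\mid S_{s-1}]=0 .$$
Therefore $E\langle Y_{s,j},Y_{s',j}\rangle=0$ whenever $s'\ge s+j$. Split the sum according to the residue of $s$ modulo $j$. The terms within each class are orthogonal, and the Cauchy–Schwarz inequality over the $j$ classes gives the claim.

(ii) Consider a law on $\{\pm1\}^N$ with mean $y$. By subadditivity of entropy and Pinsker's inequality, its relative entropy with respect to the uniform law is at least $\|y\|^2/2$. Applying this to the conditional law of $\xi_s$ yields
$$\tfrac12E\|Y_{s,j}\|^2\le I(\xi_s;S_{s-1},S_r)=I(\xi_s;S_r\mid S_{s-1}),$$
since $\xi_s$ is independent of $S_{s-1}$. Finally,
$$
I(\xi_s;S_r\mid S_{s-1})\le H(S_r\mid S_{s-1})-H(S_r\mid S_{s-1},\xi_s,S_s),
$$
and the last entropy equals $H(S_r\mid S_s)$ by the Markov property. ∎

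### A.2 Proof of Theorem 5

By stationarity, $a_j=E\|Y_{s,j}\|^2$ does not depend on $s$. Fix $r=h$ and sum Lemma 10(ii) over $s=1,\dots,h$. The right side telescopes, so
$$
\sum_{j=1}^ha_j\le2H(S_h\mid S_0). \tag{5}
$$

**Proof of (3).** Fix $j\le T$. Put $c_t=\mathrm{SNR}(t)$, $A=\sum_{t=j}^Tc_t^2$ and $X=\sum_{t=j}^Tc_t\xi_{1-t}$. Since $w_0$ is a function of $S_0$, Lemma 10(i) with $r=0$ gives
$$
A\sqrt{E\|w_0\|^2}=E\langle E[X\mid S_0],w_0\rangle\le\sqrt{ja_jA}\,\sqrt{E\|w_0\|^2}.
$$
Letting $T\to\infty$, we obtain $\sum_{t\ge j}\mathrm{SNR}(t)^2\le ja_j$. The case $j=1$ is the second bound in (3), because $a_1\le N$. Dividing by $j$ and summing over $j$ gives
$$\sum_t\lambda_t\,\mathrm{SNR}(t)^2\le\sum_ja_j\le2N\ln M,$$
where the last step uses (5).

**Proof of (2).** Choose a coordinate $i$ uniformly at random, independently of everything else. Set $\sigma=S_{h,i}$ and $U=(S_0,i)$, and let $\nu,\rho,\eta$ be the quantities of Definition 3 for this pair. Let $\bar w$ be the vector whose entries all equal $E\omega(\sigma)$. Then
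$$
E\|E[w_h\mid S_0]-\bar w\|^2=N\nu,\qquad E\|w_h\|^2=N\rho,\qquad H(S_h\mid S_0)\le N\eta,
$$
the last by subadditivity. In view of (5), some $j\le h$ satisfies $ja_j\le2N\eta/\lambda_h$.

Now put $A=\sum_{t=2h}^Tc_t^2$ and $X=\sum_{t=2h}^Tc_t\xi_{h+1-t}$. Each pattern in $X$ has index at most $1-h\le1-j$. Thus $X$ is centered and $\mathcal F_0$-measurable, and Lemma 10(i) applies with $r=0$. Since $X$ and $w_h$ are independent given $S_0$,
$$
A\sqrt{N\rho}=E\langle X,w_h\rangle=E\big\langle E[X\mid S_0],\,E[w_h\mid S_0]-\bar w\big\rangle\le\sqrt{ja_jA}\,\sqrt{N\nu}.
$$
It follows that
$$A\le\frac\nu\rho\cdot\frac{2N\eta}{\lambda_h}\le\frac{2\kappa N}{\lambda_h}.$$
Letting $T\to\infty$ proves (2). ∎

### A.3 Proof of Theorem 4

By (2), at most $2h+2\kappa N/(\theta^2\lambda_h)$ ages have $|\mathrm{SNR}(t)|\ge\theta$. The choice $h=\lceil N/\ln^2N\rceil$ gives the upper bound.

For the lower bound, fix $\delta\in(0,1)$ and apply Theorem 6 with $T=\lfloor(1-\delta)2\kappa N/(\theta^2\ln N)\rfloor$. For large $N$ its hypotheses hold and $\ln T\le\ln N$, so $\mathrm{SNR}(t)\ge\theta$ for all $t\le T$. Since $\delta$ is arbitrary, the result follows. ∎

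### A.4 Proof of Theorem 7

Fix a synapse $i$. In this proof, $S_r$ denotes the configuration of its group. This is a stationary Markov chain with at most $M^k$ states. Let $P$ be its transition matrix and $\pi$ its law, and write $w_{r,i}=f(S_r)$.

Fix a state $x$. If $S_r\ne x$ and the last visit to $x$ before time $r$ occurred at time $s$, put $G_r=\xi_{s+1,i}$. If $S_r=x$, or if there was no such visit, put $G_r=0$. Define the row vectors
$$
\gamma_x(y)=E[G_0\mathbf 1\{S_0=y\}],\qquad \alpha_x(y)=E[\xi_{1,i}\mathbf 1\{S_0=x,\,S_1=y\}].
$$
Note that $|\gamma_x|\le\pi$ entrywise.

On the event $S_1\ne x$ we have $G_1=G_0+\xi_{1,i}\mathbf 1\{S_0=x\}$. Hence $\gamma_x-\gamma_xP$ and $\alpha_x$ agree at every $y\ne x$. Both vectors sum to zero, so they also agree at $x$. Consequently,
$$
\sum_{t=1}^TE[\xi_{1,i}w_{t,i}]=\sum_x\sum_{t=1}^T\alpha_xP^{t-1}f=\sum_x(\gamma_xf-\gamma_xP^Tf)\le2M^kE|w_{0,i}| .
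$$
Sum over $i$ and use $\sum_iE|w_{0,i}|\le\sqrt{N\,E\|w_0\|^2}$. This gives $\sum_{t\le T}\mathrm{SNR}(t)\le2M^k\sqrt N$, which implies the theorem. ∎

### A.5 Proof of Theorem 9

Extend the algorithm by setting $S_r=S_n$ for $r>n$, and let $h=\lceil n/\ln n\rceil$. For every $j\le h$, Lemma 10(i) with $r=n+h$ gives
$$\frac{nV}{j}\le\sum_{s=1}^nE\|Y_{s,j}\|^2 .$$
Sum over $j\le h$, and collect the terms on the right according to $r=s+j-1$. There are fewer than $n+h$ values of $r$. For each of them, the bounds in Lemma 10(ii) are nonnegative and telescope over $s=1,\dots,r$ to at most $2H(S_r)\le2B\ln2$. Thus
$$nV\lambda_h\le2(n+h)B\ln2,$$
which is the stated upper bound. Trivially $V\le N$ as well.

For attainability, let $q=2\lceil\sqrt n\ln n\rceil+1$, and store the sums of $\min\{N,\lfloor B/\log_2q\rfloor\}$ coordinates modulo $q$. By Hoeffding's inequality, each stored sum equals its residue of least absolute value except with probability at most $2e^{-(\ln n)^2/2}$. Its mean squared error is therefore $o(n)$, so it contributes $1-o(1)$ to $V$. Since $\log_2q=(\frac12+o(1))\log_2n$, the claim follows. ∎

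## Appendix B. Plasticity rules for Theorems 6 and 8

We describe a logical machine for one group, encode its state in the group's synapses, and then compute the memory curve.

### B.1 Parameters

Fix a pair $(U,\sigma)$ as in Definition 3 with $\nu\eta/\rho>(1-\delta/2)\kappa$. Write $p$ for the law of $U$, which we take to have full support, and $q_u$ for the law of $\sigma$ given $U=u$. Put
$$m(u)=E[\omega(\sigma)\mid U=u],\qquad v(u)=m(u)-E\,m(U).$$

By continuity, we may assume that all $q_u$ are rational, with a common denominator $g_0$. We may also assume that $v(u)\neq0$ for all $u$. Indeed, $m$ is nonconstant, so a small change of $p$ moves $E\,m(U)$ off the finite set of values of $m$. Put $v_*=\max|v|$ and $\omega_*=\max|\omega|$.

On pairs of labels with $v(u_-)<0<v(u_+)$, define
$$
\Lambda(u_-,u_+)=\frac{p(u_-)\,p(u_+)\,\big(v(u_+)-v(u_-)\big)}{E\max\{v(U),0\}} .
$$
Because $Ev(U)=0$, this is a probability law. Direct summation gives the usual two-point decomposition:

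> **(P)** Draw a pair from $\Lambda$, and then draw one of its two labels so that $v$ has conditional mean zero. The resulting label has law $p$. In particular, $E_\Lambda[-v(u_-)v(u_+)]=\nu$.

Fix $\varepsilon\in(0,1/2)$ and the constants
$$
R=\lceil1/\varepsilon\rceil+1,\qquad J=\Big\lceil\frac{32v_*^4}{\nu^2\varepsilon^3}\Big\rceil,\qquad D=\Big\lceil\frac{4\ln^2M}{\eta^2\varepsilon^3}\Big\rceil .
$$
Given $T$, let $g$ be the least positive multiple of $g_0$ such that
$$
gRJ(1-\varepsilon)\eta\ge\tfrac12(1+\varepsilon)\ln T, \tag{6}
$$
and set
$$
n=\Big\lceil\frac T{R-1}\Big\rceil,\qquad L=\sqrt{\frac{(1+\varepsilon)gn}{J\nu}} .
$$
As $T\to\infty$, we have $g=O(\ln T)$, $L=O(\sqrt{T\ln T})$ and $g/L\to0$. Throughout, $T$ is sufficiently large in terms of the fixed quantities.

A group consists of $D$ *lanes*. Each lane has $R$ *sectors*, each sector has $J$ *blocks*, and each block has $g$ synapses. The group size is $k=DRJg=O(\ln T)$.

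### B.2 The logical machine

The lanes share a clock modulo $Rn$, whose cycle is divided into $R$ windows of $n$ steps. Apart from the clock, the lanes evolve independently. Each window is assigned to one sector of every lane, and the other sectors remain unchanged during that window.

Each block $b$ carries a pair $(u_-,u_+)$, an integer *level* $x_b$, and a label $U_b\in\{u_-,u_+\}$. To *redraw* the label means to choose it from the pair, using fresh randomness, so that $v(U_b)$ has mean $x_b/L$. Define the interval
$$
\mathcal I_b=[\,Lv(u_-)+g,\ Lv(u_+)-g\,],
$$
which contains $0$ for large $T$. A sector is trained as follows.

1. At the first step of its window, before the pattern is read, every block of the sector draws a fresh pair from $\Lambda$, sets its level to $0$, and redraws its label.
2. At each step $s$ of the window, the *active* block is the first block of the sector whose level lies in $\mathcal I_b$, if there is one. It adds $Z_{s,b}=\sum_{i\in b}\xi_{s,i}$ to its level and redraws its label.

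Since $|Z_{s,b}|\le g$, the level stays in $[Lv(u_-),Lv(u_+)]$, so redrawing is always possible.

Only the level of the active block has to be stored. Later blocks of the sector have level $0$, and the remaining levels are never used again, although we retain them for the analysis. The logical state therefore consists of the clock, all pairs and labels, and one pointer and one level per lane. The number of logical states is at most
$$
O(1)\cdot Rn\cdot(2Lv_*+1)^D\le T^{1+D/2+o(1)}. \tag{7}
$$
The logical state is determined by the clock and by the patterns and random draws of the last $Rn$ steps. A uniformly distributed clock thus makes the process stationary.

The next two facts hold conditionally on the clock.

**Every label has law $p$.** Given the pairs, a level is a finite sum of centered increments multiplied by predictable indicators, so it has mean zero. Hence $v(U_b)$ has mean zero given its pair, and (P) applies.

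**At any step, a given lane has an active block with probability at least $1-\varepsilon$.** Imagine the window continued indefinitely, and let $\tau_1,\dots,\tau_J$ be the numbers of steps for which the successive blocks are active. These are independent copies of the exit time $\tau$ from $\mathcal I_b$ of a centered random walk with step variance $g$. The exit position $x$ lies within $g$ of $Lv(u_-)$ or $Lv(u_+)$, so
$$
0\le\big(Lv(u_+)-x\big)\big(x-Lv(u_-)\big)\le2gLv_* .
$$
Optional stopping, applied given the pair, together with (P) yields
$$gE\tau=Ex^2\ge L^2\nu-2gLv_* .$$
Thus $JE\tau\ge(1+\varepsilon/2)n$ for large $T$.

From any starting point in $\mathcal I_b$, optional stopping bounds the mean exit time by $\bar\tau=L^2v_*^2/g$. By the Markov property,
$$E\tau^2\le2\sum_{r\ge0}E\max\{\tau-r,0\}\le2\bar\tau\sum_{r\ge0}\Pr(\tau>r)\le2\bar\tau^2 .$$
Chebyshev's inequality now gives
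$$
\Pr(\tau_1+\dots+\tau_J<n)\le\frac{2J\bar\tau^2}{(\varepsilon n/2)^2}\le\frac{32v_*^4}{J\nu^2\varepsilon^2}\le\varepsilon .
$$
Outside this event, some block is active at every step of the window.

### B.3 Encoding the logical state

Let $\mathcal C_u\subset[M]^g$ be the set of block configurations whose empirical distribution is $q_u$. A block in $\mathcal C_u$ is said to *show* $u$. Its weights then sum to $g\,m(u)$, and their squares sum to $g\,E[\omega(\sigma)^2\mid U=u]$. The standard bound on type classes (Cover and Thomas, 2006, Theorem 11.1.3) states that
$$
|\mathcal C_u|\ge(g+1)^{-M}e^{gH(q_u)} .
$$

We would like each block to show its own label. An unlucky collection of labels might, however, leave too few configurations to encode the logical state. To handle this, let $e_\ell$ be the average of $H(q_{U_b})$ over the blocks of lane $\ell$. Call lane $\ell$ *masked* if
$$
\sum_{\ell'\ne\ell}e_{\ell'}<(1-\varepsilon)\eta D .
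$$
In an unmasked lane, every block shows its own label. In a masked lane, every block shows a fixed label $u^*$ that maximizes $H(q_u)$. Masking does not affect the logical machine.

Given the clock, the variables $e_\ell$ are independent, lie in $[0,\ln M]$ and have mean $\eta$. In particular, whether a lane is masked is independent of that lane's own patterns and labels. Since $\varepsilon D>2$, Chebyshev's inequality bounds the masking probability by
$$\frac{D\ln^2M}{(\varepsilon\eta D/2)^2}\le\varepsilon .$$

The entropies of the shown labels, summed over all blocks, are always at least $RJ(1-\varepsilon)\eta D$. If some lane is unmasked, the other lanes already supply this amount, and masking can only increase their contribution. If all lanes are masked, the claim follows from $H(q_{u^*})\ge\eta$.

By (6), for every logical state the number of group configurations showing the required labels is therefore at least
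$$
(g+1)^{-MDRJ}\,T^{(1+\varepsilon)D/2}=T^{(1+\varepsilon)D/2-o(1)} .
$$
As $\varepsilon D/2>1$, this exceeds the total number (7) of logical states for large $T$. We can thus assign such configurations to the logical states one at a time, never using a configuration twice.

The plasticity rule decodes the current configuration, performs one logical step, and encodes the result. Unused configurations are sent to a fixed used one.

### B.4 Proof of Theorem 6

Fix a time $s$ and an age $t\le T$, and put $r=s+t-1$. We condition on the clock; all bounds below are uniform in its value.

**Signal.** The machine depends on the patterns only through their block sums. Given these sums and the machine's random draws, $\xi_{s,i}$ has mean $Z_{s,b}/g$ for $i\in b$. Let $\tilde U_b$ be the label shown by block $b$ at time $r$. Then
$$
\sum_{i\in b}E[\xi_{s,i}w_{r,i}]=E[Z_{s,b}\,m(\tilde U_b)]=E[Z_{s,b}\,v(\tilde U_b)] .
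$$
Masking is independent of the lane's own variables, and a masked lane shows a constant label. By the redrawing rule, the last expression equals
$$
\Pr(\text{the lane is unmasked at time }r)\cdot\frac{E[Z_{s,b}\,x_b(r)]}{L}.
$$

If $b$ is not in the sector trained at time $s$, then $Z_{s,b}$ is never read and this expectation vanishes. Otherwise, the sector has not been reset again by time $r$, because $t\le(R-1)n$. Hence
$$x_b(r)=\sum_{s'}\mathbf 1\{b\text{ is active at }s'\}\,Z_{s',b},$$
where $s'\le r$ ranges over the window containing $s$. Each indicator is determined before $\xi_{s'}$ is read, so only the term $s'=s$ is correlated with $Z_{s,b}$. This gives
$$E[Z_{s,b}\,x_b(r)]=g\Pr(b\text{ is active at }s).$$

Summing over blocks, each lane contributes at least $(1-\varepsilon)^2g/L$ to $E\langle\xi_s,w_r\rangle$. This is at least $(1-\varepsilon)^2/(LRJ)$ per synapse.

**Noise.** Every label has law $p$, and a lane is masked with probability at most $\varepsilon$. The mean squared weight per synapse is therefore at most $\rho+\varepsilon\omega_*^2$.

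**The whole network.** Suppose that $N\ge k/\varepsilon$. Use $\lfloor N/k\rfloor$ independent groups, and freeze the remaining synapses, of which there are at most $\varepsilon N$. Then
$$E\langle\xi_s,w_r\rangle\ge\frac{(1-\varepsilon)^3N}{LRJ},\qquad E\|w_r\|^2\le N(\rho+2\varepsilon\omega_*^2).$$
Since $(LRJ)^2=(1+\varepsilon)(gRJ)(Rn)/\nu$, the memory curve is positive for $t\le T$ and satisfies
$$
\mathrm{SNR}(t)^2\ge\frac{(1-\varepsilon)^6}{1+\varepsilon}\cdot\frac{\nu}{\rho+2\varepsilon\omega_*^2}\cdot\frac{N}{(gRJ)(Rn)} . \tag{8}
$$
The choices of $g$ and $n$ give
$$
gRJ\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\ln T}{2\eta}+g_0RJ,\qquad Rn\le(1+\varepsilon)T+R. \tag{9}
$$
Recall that $\nu\eta/\rho>(1-\delta/2)\kappa$. Taking $\varepsilon$ small and then $T$ large makes the right side of (8) at least $(1-\delta)2\kappa N/(T\ln T)$. Since $k=O(\ln T)$, a sufficiently large $C$ ensures both $N\ge k/\varepsilon$ and the stated locality. ∎

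### B.5 Proof of Theorem 8

**Upper bounds.** Suppose that a rule has lifetime $T$. Since $\sum_{t\le T}\lambda_t\ge\ln T!\ge T(\ln T-1)$, the bounds (3) give
$$
\theta^2T(\ln T-1)\le2N\ln M,\qquad \theta^2T\le N .
$$
Either $T\le N/\ln^2N$, or $\ln T-1\ge(1-o(1))\ln N$. Both upper bounds follow in each case.

**Lower bounds.** The case $M=2$ is covered by Theorem 4, so let $M\ge4$. Use two equally likely labels $\pm1$, and let $q_u$ be uniform on the states of weight $u$. Then $\nu=\rho=v_*=\omega_*=1$ and $\eta=\ln(M/2)\ge\frac12\ln M$.

In the construction, take $g_0=1$, and let $\mathcal C_u$ consist of all block configurations whose weights all equal $u$. This set has the required sums of weights and of squared weights, and it has exactly $e^{g\eta}$ elements. The constants $R,J,D$ are now bounded in terms of $\varepsilon$ alone, and $g=O(\ln T)$ uniformly in $M$. Hence (8) and (9) hold whenever $N\ge k/\varepsilon$ and $T$ exceeds a threshold that does not depend on $M$.

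Taking $\varepsilon=1/4$ gives
$$\mathrm{SNR}(t)^2\ge c\,\frac NT\min\Big\{1,\frac{\ln M}{\ln T}\Big\}\qquad(t\le T)$$
for an absolute constant $c>0$. Choosing $T$ to be a sufficiently small multiple of $N\min\{1,\ln M/\ln N\}$ proves the first lower bound.

Finally, suppose that $M\to\infty$ and $\ln M=o(\ln N)$. Fix $\delta\in(0,1)$ and take $T=\lfloor(1-\delta)2N\ln M/(\theta^2\ln N)\rfloor$. Then $\eta\sim\ln M$, $\ln T\sim\ln N$, and the additive terms in (9) are negligible. For small enough $\varepsilon$ and large $N$, (8) gives $\mathrm{SNR}(t)\ge\theta$ for all $t\le T$. Since $\delta$ is arbitrary, this proves the second lower bound. ∎
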